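# Ignoring the Correlation of the Design Costs the LASSO Less Than 1 dB

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recovery from noisy measurements with a left-correlated Gaussian design, and ask how much the LASSO loses by not using the correlation matrix. We prove that the plain LASSO, tuned by a rule that needs only the noise variance, has asymptotic mean squared error (MSE) at most $5/4$ times that of any preconditioned LASSO with oracle tuning. The constant holds for every signal distribution, noise level, sampling ratio and correlation spectrum. It is nearly sharp: for a standard correlation model, even the best tuning of the plain LASSO can lose a factor above $6/5$. Whitening, in contrast, can lose an unbounded factor. We also give a bound for rotationally invariant designs and design-dependent preconditioners.

## I. Introduction

The LASSO [1] estimates $x_0\in\mathbb R^n$ from $y=Ax_0+z\in\mathbb R^m$ by $\ell_1$-penalized least squares. If the data are first multiplied by a preconditioner $W^{1/2}$, it becomes
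$$\hat x(W,\lambda)\in\arg\min_x\ \tfrac12(y-Ax)^TW(y-Ax)+\lambda\|x\|_1. \tag{1}$$
We call the case $W=I$ the plain LASSO.

For iid Gaussian designs, its exact asymptotic error was found by approximate message passing (AMP) [2] and by the convex Gaussian min-max theorem [3]. Alrashdi, Sifaou, Kammoun, Alouini and Al-Naffouri [4] obtained it for left-correlated designs $A=\Sigma^{1/2}H$. Vector AMP [5], [6] was used for rotationally invariant designs in [7]–[9]. The last of these works bounds what can be achieved by changing the penalty while the loss stays fixed. Left preconditioners have been studied mainly for variable selection [10]–[12]. When the columns are correlated, preconditioning on the right can improve the LASSO dramatically [13].

In [4] the matrix $\Sigma$ is assumed known, yet the estimator never uses it. How much does this cost? One might expect the loss to grow with the condition number of $\Sigma$, and we know of no earlier bound that is uniform in $\Sigma$. This paper shows that the worst possible loss is a universal factor between $6/5$ and $5/4$. The main new ingredient is an inequality between the risks of soft thresholding at different noise levels (Lemma 4).

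## II. Problem Formulation

### A. System Model

Let $m/n\to\delta\in(0,\infty)$, and let $A$, $x_0$ and $z\sim\mathcal N(0,\sigma^2I)$ be independent, with $\sigma>0$. The empirical law of $x_0$ converges almost surely, in Wasserstein-2 distance, to that of a variable $X_0$ with $0<\mathbb EX_0^2<\infty$. Sparsity is allowed but not required. We use two models.

**(G)** $A=\Sigma^{1/2}H$, where $H$ has iid $\mathcal N(0,1/n)$ entries. The eigenvalues of $\Sigma\succeq0$ are bounded, and their empirical law converges to that of a variable $\gamma$ with $\mathbb E\gamma>0$. The matrix $W\succeq0$ is deterministic. It may depend on $\Sigma$, $\sigma$ and the law of $X_0$, and need not commute with $\Sigma$.

**(R)** $AO$ has the law of $A$ for every orthogonal $O$. Almost surely, $\|A\|$ is bounded and the spectral law of $A^TA$ converges to a fixed law $\nu$ not concentrated at $0$. The matrix $W\succeq0$ may also depend on $AA^T$.

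Model (G) is a special case of (R). We always assume that, almost surely, $\|W\|$ is bounded and $\liminf\frac1n\operatorname{tr}A^TWA>0$.

### B. Performance Metrics

**Mean squared error:** $\mathrm{MSE}(W,\lambda):=\frac1n\|\hat x(W,\lambda)-x_0\|^2$.

**Discrepancy:** With $\hat x=\hat x(I,\lambda)$, let
$$\mathrm{Dis}(\lambda):=\tfrac1n\Big[\|y-A\hat x\|^2-\sigma^2\big(m-\|\hat x\|_0\big)\Big].$$
A possibly data-dependent $\hat\lambda$ is *calibrated* if it stays in a compact subset of $(0,\infty)$ and $\mathrm{Dis}(\hat\lambda)\to0$ in probability. This is the equivalent-degrees-of-freedom rule for linear smoothers [14], applied to the LASSO. It does not involve $\Sigma$.

Section III states the results, Section IV evaluates the constants in the examples, and Section V gives the proofs. Section VI concludes.

## III. Main Results

Let $\varphi$ and $Q$ be the density and tail function of $Z\sim\mathcal N(0,1)$, and let $\eta(y;t)=\operatorname{sign}(y)(|y|-t)_+$. Put
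$$r(\mu,t)=\mathbb E\big(\eta(\mu+Z;t)-\mu\big)^2,\qquad q(\mu,t)=\mathbb P(|\mu+Z|>t),\qquad p=1-q.$$
We write $r_0,q_0,p_0$ for their values at $\mu=0$, and $\ell(t)=\varphi(t)-tQ(t)$. The minimax risk of soft thresholding at sparsity $\kappa$ is $M(\kappa)=\inf_t\{\kappa(1+t^2)+(1-\kappa)r_0(t)\}$. Throughout, $\Lambda$ is any compact subset of $(0,\infty)$, and plim denotes the limit in probability.

**Theorem 1 (Cost of ignoring the correlation).** In model (G), a calibrated $\hat\lambda$ exists. For every calibrated $\hat\lambda$ and every $W$,
$$\mathrm{MSE}(I,\hat\lambda)\le\frac54\,\inf_{\lambda\in\Lambda}\mathrm{MSE}(W,\lambda)+o_P(1).$$

*Proof.* This and the following results are proved in Section V-D.

**Remark 1.** Preconditioning therefore removes at most 20% of the MSE, or $0.97$ dB. Minimizing $|\mathrm{Dis}|$ over a sufficiently wide interval gives a calibrated $\hat\lambda$.

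The next two results use the correlation model $\Sigma(\rho)=[\rho^{|i-j|^2}]$ from the experiments in [4].

**Theorem 2 (Near sharpness).**

(a) There exist $\delta$, $\sigma$, $X_0$ and $\rho<1$ such that, for $\Sigma=\Sigma(\rho)$,
$$\inf_{\lambda>0}\operatorname{plim}\mathrm{MSE}(I,\lambda)>\frac65\,\inf_{\lambda>0}\operatorname{plim}\mathrm{MSE}(\Sigma^{-1},\lambda).$$

(b) Theorem 1 is false with $1.23$ in place of $5/4$.

**Proposition 1 (Whitening can lose an unbounded factor).** Let $\mathbb P(X_0\ne0)\le\kappa$, $M(\kappa)<\delta$ and $\Sigma=\Sigma(\rho)$. There is a choice $\sigma=\sigma(\rho)$ for which the asymptotic MSE of the calibrated plain LASSO tends to $0$ as $\rho\to1$, while
$$\liminf_{\rho\to1}\ \inf_{\lambda>0}\operatorname{plim}\mathrm{MSE}(\Sigma^{-1},\lambda)\ge\mathbb EX_0^2 .$$

**Theorem 3 (Design-dependent preconditioners).** In model (R), a calibrated $\hat\lambda$ exists. For every calibrated $\hat\lambda$ and every $W$, with $\hat s=\|\hat x(I,\hat\lambda)\|_0/n$,
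$$(1-\hat s)\,\mathrm{MSE}(I,\hat\lambda)\le\frac54\,\inf_{\lambda\in\Lambda}\mathrm{MSE}(W,\lambda)+o_P(1).$$
If $\mathbb P(X_0\neq0)\le\kappa$, then $\hat s\le\min\{\delta,M(\kappa)\}+o_P(1)$.

**Remark 2.** Theorem 3 covers the Puffer transformation $W=(AA^T)^{+}$ of [10] whenever it is bounded, as well as its ridge versions.

## IV. Numerical Results

The numbers below are evaluations of $\varphi$ and $Q$, not simulations. For $\epsilon\ge0$ and $x>0$, put
$$q=q_0(x),\qquad R=r_0(x)+\epsilon x^2,\qquad \mathcal B_\epsilon(x)=\frac{q(1+R-2q)}{q-R}. \tag{2}$$
The proof of Theorem 2(b) shows that $\mathcal B_0(x)$ is the small-noise limit of the calibrated MSE when $X_0\sim\mathcal N(0,1)$, $\Sigma=I$ and $\delta=q_0(x)<1/2$.

| $x$ | 1.5 | 2 | 2.5 | 3 |
|---|---|---|---|---|
| $q_0(x)$ | .1336 | .0455 | .0124 | .0027 |
| $\mathcal B_0(x)$ | 1.183 | 1.233 | 1.212 | 1.172 |

Theorem 2(a) uses $\epsilon=4\cdot10^{-5}$ and two estimates. The first is
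$$\mathcal B_\epsilon(x)\ge1.22\quad\text{whenever }x\ge2\text{ and }R<q. \tag{3}$$
It suffices to show $R\ge q(0.22+2q)/(1.22+q)$ for $q\le0.046$, and the right side is convex in $q$. The function $R$ is also convex in $q$, because $dR/dq=(2\ell(x)-\epsilon x)/\varphi(x)$ decreases in $x$. Its tangents at $x=2.6$ and $x=2.2$ give
$$R\ge0.207q,\qquad R\ge0.273q-0.0011.$$
At $q=0$, $0.017$ and $0.046$, the right side is at most $0$, $0.00350$ and $0.01134$. So the first line dominates it on $[0,0.017]$ and the second on $[0.017,0.046]$, which proves (3).

The second estimate is at $x=3.5$, where $q=0.0004653$ and $R=0.0005459$:
$$\frac{(q_0(2)+\epsilon)(1+R-2q)}{q_0(2)-R}<1.013. \tag{4}$$

## V. Approach and Proofs

### A. Soft Thresholding and Sign Changes

We use the following standard facts, in which $Y=\mu+Z$:
$$r-q=\mathbb E\min(Y^2,t^2)-p,\qquad \partial_\mu r=2\mu p,\qquad \mu^2p\le r\le r(\infty,t)=1+t^2, \tag{5}$$
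$$q_0-r_0=2t\ell,\qquad r_0'=-4\ell. \tag{6}$$
We also have $\partial_\mu q=\varphi(t-\mu)-\varphi(t+\mu)=\mu\int_{-t}^te^{(y^2-t^2)/2}\varphi(y-\mu)\,dy$. Hence, for constants $a_1,a_2$,
$$\partial_\mu(a_1r+a_2q)=2\mu\,(\varphi*k)(\mu),\qquad k(y)=\big(a_1+\tfrac12a_2e^{(y^2-t^2)/2}\big)\mathbb 1_{|y|\le t}. \tag{7}$$

Let $\varphi_v$ be the $\mathcal N(0,v)$ density. Convolution with $\varphi_v$ does not increase the number of sign changes of a bounded function. If that number is unchanged, so is the order of the signs [15, Ch. 5]. This gives the following principle.

**(P)** Let $\Delta'(\mu)=2\mu(\varphi_v*f)(\mu)$, with $f$ even and bounded. Suppose that $f$ has sign pattern $(-,+,-)$, or that it has pattern $(-,+,-,+,-)$ and $(\varphi_v*f)(0)>0$. Then $\Delta\ge\min\{\Delta(0),\Delta(\infty)\}$.

Indeed, if $\varphi_v*f$ passed from negative to positive on $(0,\infty)$, it would contain the pattern $(+,-,+)$ in the first case and $(+,-,+,-,+)$ in the second. Both are excluded.

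### B. Identifying the Fixed-Point Equations

Lemmas 1–3 adapt known arguments [2], [5]–[9]. We include proofs because preconditioning colors the noise and (1) is not strongly convex.

Condition on $x_0$ and $AA^T$. Then $A=A_0O$ with $O$ Haar distributed, and we can choose $A_0$ so that $D=A_0^TWA_0$ is diagonal. Put $K=A^TWA$ and $\xi=A^TWz$. For $b>0$, let $F=b(I+bD)^{-1}A_0^TW$ and $U=FA_0$, and define
$$s(b)=\lim\tfrac1n\operatorname{tr}U,\qquad V(b)=\lim\tfrac1n\operatorname{tr}(U-sI)^2,\qquad N(b)=\sigma^2\lim\tfrac1n\operatorname{tr}FF^T .$$
By Helly's theorem, every subsequence has a further one along which these limits exist for all $b$. It suffices to argue along such subsequences. None is needed when $W=I$.

Let $d$ have the limiting spectral law of $D$. Then $s=\mathbb E\frac{bd}{1+bd}$ and $V=\omega s(1-s)$, where $\omega\in[0,1)$ satisfies $(1-\omega)s(1-s)=\mathbb E\frac{bd}{(1+bd)^2}$. Moreover,
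$$N(b)=\sigma^2\int\frac{b^2}{(1+bx)^2}\,\pi(dx),\qquad \pi(dx)\le\bar w\,x\,\mathbb P(d\in dx),\qquad \bar w=\sup_n\|W\|,$$
with equality for $W=I$. The measure $\pi$ is nonzero, since $(\operatorname{tr}A^TWA)^2\le\operatorname{tr}A^TW^2A\cdot\operatorname{tr}A^TA$.

Given $b,\tau>0$, set $s=s(b)$ and define $t,\alpha,v,\lambda$ by
$$\mathbb E\,q(X_0/\tau,t)=s,\qquad \alpha=\tau^2\,\mathbb E\,r(X_0/\tau,t)=s^2\tau^2+(1-s)^2v,\qquad \lambda=\frac{t\tau s}{b(1-s)}. \tag{8}$$
By Stein's lemma, $(1-s)^2v=\mathbb E(\eta(X_0+\tau Z;t\tau)-X_0-s\tau Z)^2>0$. We call $(b,\tau)$ a *solution* if
$$s^2\tau^2=vV(b)+N(b). \tag{9}$$
Every solution satisfies
$$\frac{s\tau^2}{1-s}\le\omega v+(1-\omega)\bar w\sigma^2b,\qquad v-\frac{s\tau^2}{1-s}=\frac{\alpha-s\tau^2}{(1-s)^2}, \tag{10}$$
and the first relation is an equality for $W=I$.

**Lemma 1.** Fix a solution and $\varepsilon_0>0$. There is a neighborhood of $\lambda$ on which, uniformly and with probability tending to one, the MSE is within $\varepsilon_0$ of $\alpha$ and $\|\hat x\|_0/n$ is within $\varepsilon_0$ of $s$. For $W=I$, the same holds for Dis and the value $\frac{s(\alpha-s\tau^2)}{b(1-s)}$.

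*Proof. Step 1: state evolution.* Put $\theta=t\tau$ and
$$\Phi(g)=\frac{\eta(x_0+g;\theta)-x_0-sg}{1-s},\qquad \Psi(u)=\frac{(sI-U)u+Fz}{s}.$$
Start from an independent $u^0\sim\mathcal N(0,vI)$, and iterate $g^k=O^T\Psi(Ou^k)$, $u^{k+1}=\Phi(g^k)$. Write $\simeq$ for equality up to a vector of norm $o_P(\sqrt n)$. We claim that $(Ou^j)_{j\le k}$ and $(g^j)_{j\le k}$ are $\simeq$ two independent arrays with iid centered Gaussian rows. These arrays are independent of $(z,u^0)$, and their entries have variances $v$ and $\tau^2$ respectively.

We use the conditioning induction of [5], [6]. Given the products computed so far, $O$ is Haar distributed between the orthogonal complements of the revealed vectors and of their images. Since $\Phi$ has mean derivative zero, Stein's lemma and the law of large numbers show that $\Phi(g^k)$ is asymptotically orthogonal to every $g^j$. Its normalized inner products with the $u^j$ converge to constants. It is therefore a deterministic combination of the $u^j$, plus a remainder asymptotically orthogonal to all revealed vectors. The matrix $O$ maps this remainder to a vector $\simeq$ a fresh Gaussian one. A remainder $\simeq0$ may be dropped because the maps are Lipschitz, and this keeps the limiting Gram matrices invertible. The step through $O^T$ is identical, as $\Psi$ also has mean derivative zero. Equations (8) and (9) give the variances.

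Let $e_k=\operatorname{plim}\frac1n\|u^{k+1}-u^k\|^2$. Then $\frac1n\|g^{k+1}-g^k\|^2\to Ve_k/s^2$. For centered jointly Gaussian $G,G'$ of equal variance, the Hermite expansion gives
$$\mathbb E(f(G)-f(G'))^2\le\mathbb Ef'(G)^2\,\mathbb E(G-G')^2.$$
The mean square derivative of $\Phi$ is $s/(1-s)$. Hence $e_{k+1}\le\omega e_k$, and $e_k\to0$.

*Step 2: approximate optimality.* Let $x^k=\eta(x_0+g^k;\theta)$ and $\zeta=(x_0+g^k-x^k)/\theta\in\partial\|x^k\|_1$. Then
$$x^k-x_0=sg^k+(1-s)u^{k+1},\qquad \lambda\zeta=\tfrac sb(g^k-u^{k+1}).$$
The vector $\tilde w=sg^k+(1-s)u^k$ equals $(I+bK)^{-1}(u^k+b\xi)$, so $\xi-K\tilde w=\frac sb(g^k-u^k)$. Thus, for any $\varepsilon>0$ and large fixed $k$, with probability tending to one,
$$\|\xi-K(x^k-x_0)-\lambda\zeta\|\le\varepsilon\sqrt n.$$

*Step 3: stability.* Let $\hat x$ be any minimizer at $\lambda'$, where $|\lambda'-\lambda|\le\varepsilon$, and put $h=\hat x-x^k$. Comparing the objective at the two points gives
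$$\tfrac12h^TKh+\lambda'\sum_i(|\hat x_i|-\zeta_i\hat x_i)\le2\varepsilon\sqrt n\,\|h\|. \tag{11}$$

Choose $s<s_1<s_2<\mathbb P(d>0)$. The matrix $K$ dominates a fixed multiple of the projection onto the row space of an $s_2n\times n$ standard Gaussian matrix. Any $s_1n$ columns of that matrix have least singular value below $c\sqrt n$ with probability at most $(Cc)^{(s_2-s_1)n}$ [16]. For small $c$, a union bound shows that, with probability tending to one, $h_1^TKh_1\ge c_0\|h_1\|^2$ for all $s_1n$-sparse $h_1$, with $c_0>0$ fixed.

For a small fixed $c_1>0$, the set $\mathcal I=\{i:|\zeta_i|>1-c_1\}$ has at most $(s_1-c_1)n$ elements with probability tending to one. By (11), $\|h_{\mathcal I^c}\|_1\le C\varepsilon\sqrt n\|h\|$. Let $h_1$ keep the entries of $h$ in $\mathcal I$ and the $c_1n$ largest others. Then
$$\|h-h_1\|\le\|h_{\mathcal I^c}\|_1/\sqrt{c_1n}\le C\varepsilon\|h\|.$$
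For small $\varepsilon$ this gives $h^TKh\ge\frac12c_0\|h\|^2$. Now (11) yields $\|h\|\le C\varepsilon\sqrt n$, with $C$ independent of $k$ and $\varepsilon$. This proves the claim for the MSE.

Let $\hat\zeta=(\xi-K(\hat x-x_0))/\lambda'$. Then $\hat x_i\ne0$ exactly when $|\hat x_i+\theta\hat\zeta_i|>\theta$, and $\hat x+\theta\hat\zeta$ is within $C\varepsilon\sqrt n$ of $x_0+g^k$. Since $X_0+\tau Z$ has a density, the claim for the support follows.

For $W=I$ we have $z-A\tilde w=(I+bAA^T)^{-1}(z-A_0Ou^k)$. By Step 1, its normalized squared norm tends to
$$\sigma^2(\delta-s)+(v/b-\sigma^2)(1-\omega)s(1-s).$$
By (10), the last term is the stated limit of Dis. ∎

A solution for $W=I$ is *balanced* if $\alpha=s\tau^2$. By (8) and (10), it then satisfies
$$\mathbb E\,r(X_0/\tau,t)=\mathbb E\,q(X_0/\tau,t)=s,\qquad v=\sigma^2b,\qquad \alpha=\sigma^2b(1-s). \tag{12}$$

**Lemma 2.** Every $\lambda>0$ arises from a solution. For $W=I$, a balanced solution exists.

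*Proof.* Let $b$ range over a compact interval $[b_0,b_1]\subset(0,\infty)$. The function $s^2\tau^2-vV-N$ is negative for small $\tau$. As $\tau\to\infty$, we have $\alpha/\tau^2\to r_0(q_0^{-1}(s))<s$ uniformly in $b$. Then $vV\le\omega s^2\tau^2$, and the function is positive. By the planar crossing lemma, its zero set contains a connected set joining $b=b_0$ to $b=b_1$. It remains to examine solutions with $b$ small or large.

As $b\to0$, we have $s/b\to\mathbb Ed>0$, and $\tau^2\ge N/s^2$ stays away from zero. Also $t\to\infty$, because $q_0(t)\le s$. Thus $\lambda\to\infty$. Moreover $\alpha\ge\mathbb E[X_0^2\,p(X_0/\tau,t)]\to\mathbb EX_0^2$. For $W=I$, the inequality $\alpha\le s\tau^2$ would imply $\alpha\le\sigma^2b$ by (10). So $\alpha>s\tau^2$ for small $b$.

For $b\ge1$, we have $\tau^2\ge N(1)$ and $s\ge s(1)$. Hence $t\le t_1$ and $1-s\ge ct$ for constants $t_1,c>0$, and so $\lambda\le\tau/(cb)$. By (5) and (6), the quantity $(\alpha/\tau^2-s)/t$ is at most $t-c$. It also tends to $-2\ell(t)$ as $\tau\to\infty$, uniformly in $t\le t_1$. There are two cases.

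- If $\alpha\ge s\tau^2$, then $t\ge c$ and $\tau$ is bounded, so $s\tau^2/(1-s)$ is bounded.
- If $\alpha<s\tau^2$, then (10) gives $s\tau^2/(1-s)\le\bar w\sigma^2b$.

In both cases $\tau=O(\sqrt b)$, so $\lambda\to0$ as $b\to\infty$. For $W=I$, the first case forces $\sigma^2b\le s\tau^2/(1-s)$, which is impossible for large $b$. The intermediate value theorem on the connected set gives both claims. ∎

By Lemmas 1 and 2, the three limits are continuous in $\lambda$, and the convergence is uniform on compact sets. Consequently a calibrated $\hat\lambda$ exists. For any calibrated $\hat\lambda$, the pair $(\mathrm{MSE},\hat s)$ is within $o_P(1)$ of the set of pairs $(\alpha,s)$ of balanced solutions.

**Lemma 3.** In model (G), put $\chi=b(1-s)$, $\Gamma=\Sigma^{1/2}W\Sigma^{1/2}$ and $T=\chi(I+\chi\Gamma)^{-1}\Sigma^{1/2}W$. Then $s=\lim\frac1n\operatorname{tr}T\Sigma^{1/2}$, and (9) is equivalent to
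$$s^2\tau^2=\lim\tfrac1n\operatorname{tr}T(\alpha\Sigma+\sigma^2I)T^T. \tag{13}$$

*Proof.* Rotate $\mathbb R^m$ so that $\Gamma$ is diagonal, and let $\Xi=\Sigma^{1/2}W^2\Sigma^{1/2}$. Take a subsequence along which the empirical law of $(\Gamma_{jj},\Xi_{jj})$ converges. Let $G=(H^T\Gamma H+b^{-1}I)^{-1}$. Then $\frac1n\operatorname{tr}G\to\chi$, and we write $\chi_2=\lim\frac1n\operatorname{tr}G^2$. The Sherman–Morrison formula and the trace lemma give
$$s=\lim\frac1n\sum_j\frac{\chi\Gamma_{jj}}{1+\chi\Gamma_{jj}},\qquad \frac1n\operatorname{tr}G^2H^T\Xi H\to\chi_2\lim\frac1n\sum_j\frac{\Xi_{jj}}{(1+\chi\Gamma_{jj})^2}.$$
The off-diagonal entries of $\Xi$ contribute zero mean, since changing the sign of a row of $H$ preserves $G$. The variance is $O(n^{-2})$ by the Gaussian Poincaré inequality. The second limit is $N/\sigma^2$.

Let $P=\lim\frac1n\operatorname{tr}T\Sigma T^T$. The same formula with $\Gamma$ in place of $\Xi$ reads $\chi-\chi_2/b=\chi_2(s-P)/\chi$, so $\chi_2=\chi^2/(1-P)$. Therefore
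$$V=\frac{\chi_2}{b^2}-(1-s)^2=\frac{(1-s)^2P}{1-P},\qquad N=\frac{\sigma^2}{1-P}\lim\tfrac1n\operatorname{tr}TT^T.$$
Substituting these and $(1-s)^2v=\alpha-s^2\tau^2$ into (9) gives (13). ∎

### C. Comparing Soft Thresholding at Two Noise Levels

**Lemma 4.** Let $\mu$ be a random variable and $t>0$, with $\mathbb E\,r(\mu,t)=\mathbb E\,q(\mu,t)=s$. Then for all $c,t'>0$,
$$\mathbb E\,r(c\mu,t')\ge s\min\{1,\tfrac45c^2\}.$$

The hypothesis is also the state evolution equation of noiseless basis pursuit at sampling ratio $s$; see [17]. The lemma is thus related to the instance optimality of basis pursuit [18], which is known with unspecified constants.

*Proof.* By (5), $r(c\mu,t')$ is nondecreasing in $c$ and $r(c\mu,t')/c^2$ is nonincreasing. So we may take $c^2=5/4$. It suffices to find $a$ such that, for every real $\mu$,
$$\Delta(\mu):=r(c\mu,t')-a\,r(\mu,t)-(1-a)\,q(\mu,t)\ge0.$$
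We have
$$\Delta(\infty)=t'^2-at^2,\qquad \Delta(0)=2t\ell(t)(a-a_0),\qquad a_0:=1+\frac{r_0(t)-r_0(t')}{2t\ell(t)}.$$
The derivative of $r_0$ with respect to $t^2$ is $-2\ell(t)/t$, which is increasing. By convexity, $a_0\le t'^2/t^2$. Hence both endpoint values are nonnegative for $a\in[a_0,t'^2/t^2]$.

Take $k$ from (7) with $(a_1,a_2)=(a,1-a)$. Since $\varphi=\varphi_{4/5}*\varphi_{1/5}$,
$$\Delta'(\mu)=2\mu(\varphi_{4/5}*f)(\mu),\qquad f=\tfrac54\mathbb 1_{[-t'/c,\,t'/c]}-\varphi_{1/5}*k.$$

If $t'\le t$, choose $a=t'^2/t^2$. Then $0\le k\le1$, so $f$ has pattern $(-,+,-)$ and (P) applies.

If $t'>t$, choose $a=a_0>1$. Then $k$ is nonnegative, even and unimodal, and so is $\varphi_{1/5}*k$. Thus $f$ is nonpositive, or has pattern $(-,+,-)$, or has pattern $(-,+,-,+,-)$. Finally,
$$(\varphi_{4/5}*f)(0)=\tfrac54p_0(t')-p_0(t)-\frac{p_0(t)-t\varphi(t)}{2t\ell(t)}\big(r_0(t)-r_0(t')\big)>0, \tag{14}$$
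as shown in the Appendix. This excludes the first possibility, and (P) applies again. ∎

The next lemma is needed only for Theorem 3. Let $r_\beta=\beta^2r+2\beta(1-\beta)q+(1-\beta)^2$, which is the risk of the estimator $\beta\eta(Y;t)+(1-\beta)Y$.

**Lemma 5.** For all $\beta,t>0$ and real $\mu$, we have $r_\beta(\mu,t)\ge r(\min\{\beta,1\}\mu,\ \beta t)$.

*Proof.* Both sides tend to $1+\beta^2t^2$ as $\mu\to\infty$. The inequality holds at $\mu=0$, because the estimator moves $Y$ by at most $\beta t$. The kernel $k$ of $r_\beta$ in (7) lies between $\beta$ and $\beta^2$ on $[-t,t]$. The difference of the two sides has derivative $2\mu(\varphi*f)(\mu)$, where
$$f=k-\mathbb 1_{[-\beta t,\beta t]}\quad(\beta>1),\qquad f=k-\beta^2\varphi_{\beta^{-2}-1}*\mathbb 1_{[-t,t]}\quad(\beta<1).$$
In both cases $f$ has pattern $(-,+,-)$, so (P) applies. The case $\beta=1$ is trivial. ∎

### D. Applying the Comparison

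In the first two proofs, unprimed symbols describe a balanced solution and primed symbols describe any solution for $W$. We put $\mu=X_0/\tau$ and $c=\tau/\tau'$. We may assume $\alpha'<\alpha$.

*Proof of Theorem 1.* Define the strictly increasing function
$$S(a)=\delta\,\mathbb E\frac{a\gamma}{a\gamma+\sigma^2}.$$
By (12), the balanced solution has $\chi=\alpha/\sigma^2$, so Lemma 3 gives $s=S(\alpha)$. For the other solution, Lemma 3 and the Cauchy–Schwarz inequality give
$$s'^2\le s'^2\tau'^2\,\lim\tfrac1n\operatorname{tr}\Sigma(\alpha'\Sigma+\sigma^2I)^{-1}.$$
Hence
$$\mathbb E\,r(c\mu,t')=\alpha'/\tau'^2\le S(\alpha')<s.$$
The minimum in Lemma 4 must therefore be $\frac45c^2$. It follows that $\alpha'\ge\frac45s\tau^2=\frac45\alpha$. ∎

*Proof of Theorem 3.* Let $h(v)=\int\frac{vx}{vx+\sigma^2}\,\nu(dx)$. Both $h(v)$ and $v(1-h(v))$ are strictly increasing. By (12), $s=h(v)$ and $\alpha=v(1-h(v))$.

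For the other solution, $\frac1n\operatorname{tr}FA_0\to s'$, and (9) gives
$$\tfrac1n\operatorname{tr}F(v'AA^T+\sigma^2I)F^T\to s'^2(v'+\tau'^2).$$
By Cauchy–Schwarz, $e:=v'/(v'+\tau'^2)\le h(v')$. Minimizing the expression for $\alpha'$ in (8) over $s'$ gives
$$\alpha'\ge e\tau'^2=(1-e)v'\ge v'(1-h(v')).$$
So $v'<v$, and therefore $e<s$.

Take $\beta=(1-e)/(1-s')$. By (8), $\mathbb E\,r_\beta(c\mu,t')=e<s$. Lemmas 5 and 4 then yield
$$e\tau'^2\ge\tfrac45\min\{\beta,1\}^2\alpha.$$
If $\beta\ge1$, this gives $\alpha'\ge\frac45\alpha$. If $\beta<1$, we use $\beta^2\alpha'\ge(1-e)^2v'=(1-e)e\tau'^2$ to get $\alpha'\ge\frac45(1-s)\alpha$.

Finally, $s\le\delta$ because $A$ has rank at most $m$. Lemma 4 with $c^2=5/4$, together with (5), gives $s\le M(\kappa)$. ∎

For the remaining proofs, write $\rho=e^{-1/(4L_0)}$. By Szegő's theorem and Poisson summation, $\Sigma(\rho)$ has limiting eigenvalue $\gamma=f_\rho(\vartheta)$, where $\vartheta$ is uniform on $[0,\pi]$ and
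$$f_\rho(\vartheta)=\sqrt{4\pi L_0}\sum_{j\in\mathbb Z}e^{-L_0(\vartheta+2\pi j)^2}.$$
All eigenvalues lie between the minimum and maximum of $f_\rho$, so $W=\Sigma^{-1}$ is allowed. For $L_0\ge1$, the sum lies between $e^{-L_0\vartheta^2}$ and $3e^{-L_0\vartheta^2}$. Hence
$$\sup_{\chi>0}\ \mathbb E\frac{\chi\gamma}{(1+\chi\gamma)^2}\to0\qquad(\rho\to1). \tag{15}$$
For $W=\Sigma^{-1}$, the value $s(b)$ ranges over $(0,\min\{\delta,1\})$, and (13) becomes
$$\delta\tau^2=\alpha+\sigma^2\,\mathbb E\gamma^{-1}. \tag{16}$$

*Proof of Theorem 2.* (a) Let $\kappa/(1-\kappa)=\epsilon=4\cdot10^{-5}$ and $\delta=(1-\kappa)(q_0(2)+\epsilon)$. Let $X_0$ equal $a$ with probability $\kappa$ and be standard normal otherwise. Take a sequence of models with $a\to\infty$, $\rho\to1$ and $\sigma^2\mathbb E\gamma^{-1}\to0$.

Put $x=t\tau/\sqrt{1+\tau^2}$ and use the notation (2). For bounded $\tau$ and $t\tau$, the quantities in (8) tend, as $a\to\infty$, to
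$$s=(1-\kappa)(q+\epsilon),\qquad \alpha=(1-\kappa)\big[1+R-2q+\tau^2(R+\epsilon)\big]. \tag{17}$$
For finite $a$, these expressions are upper bounds.

Consider the plain LASSO with arbitrary values of $\lambda$, along a subsequence on which $\alpha$ is bounded. Since $\kappa a^2p(a/\tau,t)\le\alpha$, we have $p(a/\tau,t)\to0$, and so $s\ge\kappa-o(1)$. Then $\tau^2\le\alpha/s^2$ is bounded. So is $t\tau$, because the error at $X_0=a$ equals $\tau Z\mp t\tau$ with probability tending to one. We may therefore pass to a limit in which (17) holds.

Lemma 3 and (15) give $s^2\tau^2\ge\alpha(s-o(1))$, so $\alpha\le s\tau^2$ in the limit. Also $s\le\delta$, so $x\ge2$. By (17), $\tau^2(q-R)\ge1+R-2q>0$. Substituting back and using (3),
$$\alpha\ge(1-\kappa)\mathcal B_\epsilon(x)\ge1.22(1-\kappa).$$

For the whitened LASSO, fix $x=3.5$. By the upper bound (17) and the intermediate value theorem, (16) has a root $\tau$, and
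$$\tau^2(q_0(2)-R)\le1+R-2q+o(1).$$
The corresponding $s$ is below $\delta$, so it determines $b$ and a solution. By (4), $\alpha\le\delta\tau^2<1.013(1-\kappa)$ eventually. Since $1.22/1.013>6/5$, part (a) follows.

(b) Take $\Sigma=I$, $X_0\sim\mathcal N(0,1)$ and $\delta=q_0(2)$. Then (17) is exact with $\kappa=\epsilon=0$. A balanced solution has $\alpha=\mathcal B_0(x)\ge1-2\delta$, so $s=S(\alpha)\to\delta$ as $\sigma\to0$. Thus $\alpha\to\mathcal B_0(2)>1.233$. On the other hand, (16) and (17) show that solutions with large $x$ have MSE arbitrarily close to $1$. ∎

*Proof of Proposition 1.* Choose $\vartheta_1\in(\pi M(\kappa)/\delta,\pi)$ and $\sigma^2=f_\rho(\vartheta_1)$. As $\rho\to1$, the ratio $\gamma/\sigma^2$ tends to $\infty$ for $\vartheta<\vartheta_1$ and to $0$ for $\vartheta>\vartheta_1$. So $S(a)\to\delta\vartheta_1/\pi>M(\kappa)$ for each $a>0$. Balanced solutions satisfy $S(\alpha)=s\le M(\kappa)$, and hence $\alpha\to0$.

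For the whitened LASSO, (16) gives $\tau\to\infty$ uniformly in $\lambda$. If $\alpha$ stays bounded, then $\alpha\ge s^2\tau^2$ forces $s\to0$. In that case $\alpha\ge\mathbb E[X_0^2\,p(X_0/\tau,t)]\to\mathbb EX_0^2$. ∎

## VI. Conclusion

Under left-correlated Gaussian designs, the largest factor by which a preconditioner built from $\Sigma$ can reduce the MSE of the tuned LASSO lies in $(6/5,\,5/4]$. The upper bound holds for a tuning rule that does not use $\Sigma$. We have not determined the exact constant, nor whether the factor $1-\hat s$ in Theorem 3 can be removed.

## Appendix

We prove (14). Put
$$m_0(t)=p_0(t)-t\varphi(t)=\int_0^t(1+y^2)\varphi(y)\,dy,\qquad L=\frac{m_0}{2t\ell},\qquad J=\frac{5\varphi}{8\ell}.$$
Let $I_j(t)=\int_0^\infty x^je^{-tx-x^2/2}dx$. The functions $\ell/\varphi=I_1$ and $r_0/(2\ell)=I_2/I_1$ are decreasing. The function
$$\frac{m_0}{t\varphi}=\int_0^1(1+t^2x^2)e^{t^2(1-x^2)/2}dx$$
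is increasing. Hence $L$ and $J$ are increasing.

**The case $t\le0.55$.** By (6),
$$L(t)\big(r_0(t)-r_0(t')\big)\le\frac{m_0(t)}{t\varphi(t)}\big(p_0(t')-p_0(t)\big).$$
The ratio on the right is at most its value at $0.55$, which is below $1.215$. This gives (14).

**The case $t\ge0.55$.** Rewrite (14) as
$$p_0(t)+L(t)r_0(t)+\big[\tfrac54q_0(t')-L(t)r_0(t')\big]<\tfrac54. \tag{18}$$

For any $t^*$, the function $\frac54q_0-J(t^*)r_0$ has derivative $4\ell\,(J(t^*)-J)$, so it is maximal at $t^*$. Therefore, if $J(t^*)\le L(t)$, the bracket in (18) is at most
$$B(t^*):=\tfrac54q_0(t^*)-J(t^*)r_0(t^*).$$

The ratio $m_0(t)/t$ is the running average of a unimodal function, so it is unimodal. The integrand is above this average at $1.3$ (about $0.461$ against $0.449$) and below it at $1.4$ (about $0.443$ against $0.449$). So the maximum lies in $(1.3,1.4)$, where $m_0(t)\le0.5837+0.461(t-1.3)<0.45t$. Consequently $Lr_0$ is bounded by the decreasing function
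$$g(t)=\frac{r_0(t)}{2\ell(t)}\cdot\begin{cases}0.45,&t<1.4,\\ m_0(t)/t,&t\ge1.4.\end{cases}$$

For $t\in[t_i,t_{i+1}]$ and $J(t_i^*)\le L(t_i)$, the left side of (18) is thus at most $B(t_i^*)+g(t_i)+p_0(t_{i+1})$. In the tables, $L$ is rounded down and all other function values are rounded up.

| $[t_i,t_{i+1}]$ | $L(t_i)$ | $t_i^*$ | $J(t_i^*)$ | $B(t_i^*)$ | $g(t_i)$ | $p_0(t_{i+1})$ | Sum |
|---|---|---|---|---|---|---|---|
| [.55, .6] | 1.139 | .5 | 1.113 | .3050 | .4693 | .4515 | 1.2258 |
| [.6, .7] | 1.242 | .6 | 1.235 | .2583 | .4617 | .5161 | 1.2361 |
| [.7, .8] | 1.487 | .75 | 1.435 | .1986 | .4471 | .5763 | 1.2220 |
| [.8, .95] | 1.791 | .95 | 1.735 | .1361 | .4331 | .6579 | 1.2271 |
| [.95, 1.2] | 2.394 | 1.3 | 2.353 | .0651 | .4133 | .7699 | 1.2483 |
| [1.2, 1.45] | 3.987 | 2 | 3.975 | .0111 | .3830 | .8530 | 1.2471 |
| [1.45, 1.6] | 6.83 | 2.5 | 5.47 | .0025 | .3550 | .8905 | 1.2480 |
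| [1.6, 1.7] | 9.58 | 3 | 7.25 | .0005 | .3377 | .9109 | 1.2491 |

For $t\ge1.7$ we take $t^*=4$, since $L(1.7)>12>J(4)$. The sums below include $B(4)\le0.0001$.

| $[t_i,t_{i+1}]$ | $g(t_i)$ | $p_0(t_{i+1})$ | Sum |
|---|---|---|---|
| [1.7, 1.75] | .3256 | .9199 | 1.2456 |
| [1.75, 1.8] | .3194 | .9282 | 1.2477 |
| [1.8, 1.85] | .3131 | .9357 | 1.2489 |
| [1.85, 1.9] | .3068 | .9426 | 1.2495 |
| [1.9, 1.95] | .3004 | .9489 | 1.2494 |
| [1.95, 2] | .2940 | .9545 | 1.2486 |
| [2, 2.05] | .2876 | .9597 | 1.2474 |
| [2.05, 2.1] | .2812 | .9643 | 1.2456 |
| [2.1, 2.2] | .2748 | .9722 | 1.2471 |
| [2.2, 2.4] | .2622 | .9837 | 1.2460 |
| [2.4, ∞) | .2377 | 1 | 1.2378 |

Every sum is below $5/4$, which proves (14). ∎
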